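\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A sharp robustness constant for censored data]{A sharp robustness constant for partly interval-censored survival data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lifetime is censored at random by intervals, through an unknown mechanism under which every value is recorded exactly with probability at least $\sigma>0$. We prove that the inverse of the information operator has norm at most $K(\sigma)=(1+\sigma^2)/(2\sigma^3)$ on $L^1$ and on $L^\infty$, and that no smaller constant is valid for all lifetime laws and mechanisms. Consequently, a perturbation of size $\varepsilon$ in the law of the records moves the lifetime law by at most $K(\sigma)\varepsilon$ in total variation. On finite time grids Turnbull's estimator achieves this coefficient, which no estimator can lower uniformly over grids and contamination levels. For totally bounded models we construct a dual estimator whose contamination error is linear in $\varepsilon$ and which does not estimate the censoring mechanism.
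\end{abstract}
\maketitle

\section{Introduction}

Survival studies usually mix several kinds of records. Some failure times are known exactly, some are censored on the right or on the left, and others are only located between two examinations. The rule that produced this mixture is seldom known, and some of the records may be wrong. One would like to know how much of the robustness available with complete data survives in this situation.

The usual approach starts from a criterion designed for complete data and replaces the empirical measure by the Kaplan--Meier estimator, or by its extension due to \citet{Turnbull}. For right censoring, \citet{BBJ} did this with the density power divergence. \citet{Cherfi} did it with the dual $\phi$-divergences of \citet{BK}, which need no smoothing. He left open the choice of a divergence that gives a bounded influence function, as in \citet{TB}, and that best combines robustness with efficiency.

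These questions depend on another one, which does not involve the criterion. When the censoring mechanism is unknown, false records can imitate a change of mechanism, and this alters the interpretation of all the correct records. By how much can contamination be amplified in this way? If there is no limit, then no choice of divergence gives a distribution-free guarantee linear in the amount of contamination.

We answer this question exactly for censoring at random by intervals. The one assumption is that each value of the lifetime is observed exactly with probability at least $\sigma>0$. The worst amplification factor, in total variation, is
\begin{equation}\label{K}
K(\sigma)=\frac{1+\sigma^2}{2\sigma^3}.
\end{equation}
There is no smoothness condition and no bound on the number of examinations. For a known mechanism the factor is $1/\sigma$.

The result comes from a sharp inequality for the information operator. It shows that a bounded influence function for complete data always has a bounded counterpart for censored data. It also yields finite-sample bounds, linear in the contamination level, for Turnbull's estimator on a finite grid and for a dual estimator in totally bounded models. The latter allows a different unknown mechanism for each subject. In regular parametric models with a compact parameter set, it can be made to agree with maximum likelihood, with probability tending to one, when the model is correct.

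Section \ref{S2} describes the censoring model, the dual criterion and earlier work. Section \ref{S3} contains the main inequality, its consequences and their sharpness. Section \ref{S4} constructs the dual estimator, and Section \ref{S5} gives examples. All theorems are proved in the Appendix.

\section{A dual criterion for censored data}\label{S2}

The lifetime $X$ takes values in a set $\cX$, which is an interval of $\mathbb R$ or a finite subset of $\mathbb R$. If follow-up ends at time $\tau$, we take $X\wedge\tau$ as the lifetime. An \emph{interval} is a nonempty intersection of $\cX$ with an interval of $\mathbb R$. It is \emph{proper} if it has more than one point. We write $\|P-P'\|=\sup_B|P(B)-P'(B)|$.

A \emph{mechanism} is a sigma-finite measure $G$ on the proper intervals such that
\[
\sigma_G(x):=1-G\{I:x\in I\}\ge0\qquad(x\in\cX).
\]
Given $X=x$, the record is $\{x\}$ with probability $\sigma_G(x)$. Otherwise it is a proper interval, with sub-probability law $1_{\{x\in I\}}G(\mathrm dI)$. If $X$ has law $P$, the law $Q_{P,G}$ of the record is therefore given by
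\begin{equation}\label{Q}
\int u\dd Q_{P,G}=\int u(\{x\})\,\sigma_G(x)\,P(\mathrm dx)+\int u(I)\,P(I)\,G(\mathrm dI).
\end{equation}
This is coarsening at random \citep{HR,GLR} by intervals. For $0<\sigma\le1$, let $\cG_\sigma$ be the convex set of mechanisms with $\sigma_G\ge\sigma$ on $\cX$.

For example, take a random collection of disjoint proper intervals, independent of $X$. Report the one that contains $X$, or $X$ itself if there is none. Then $G$ is the mean measure of the collection. This covers right, left, double and middle censoring, grouping, and partly interval-censored data with any number of examinations. For right censoring by a variable $Y$ we have $\sigma_G(x)=\Pr(Y\ge x)$.

Let $\mu$ be a law on $\cX$, which will play the part of an escort. Write $\mu(\psi\mid I)=\int_I\psi\dd\mu/\mu(I)$. By convention $\mu(\psi\mid\{x\})=\psi(x)$, and $\mu(\psi\mid I)=\int\psi\dd\mu$ if $I$ is proper and $\mu(I)=0$. The \emph{information operator} is
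\begin{equation}\label{I}
\cI_{\mu,G}f(x)=\sigma_G(x)f(x)+\int_{\{I:\,x\in I\}}\mu(f\mid I)\,G(\mathrm dI).
\end{equation}
When $X$ has law $\mu$, it conditions $f(X)$ first on the record and then on $X$. Hence it is a contraction of every $L^p(\mu)$, it is symmetric, it fixes constants and it preserves integrals. Moreover $\int f\,\cI_{\mu,G}f\dd\mu\ge\int\sigma_Gf^2\dd\mu$ for $f\in L^2(\mu)$.

Total variation is the $\phi$-divergence with $\phi(t)=|t-1|/2$. Its dual form is the supremum of $\int\psi\dd P-\int\psi\dd\mu$ over $0\le\psi\le1$. For a censored record we replace $\psi(X)$ by its conditional mean under the escort, and put
\begin{equation}\label{h}
h(\mu,\psi,I)=\mu(\psi\mid I)-\int\psi\dd\mu .
\end{equation}
This is the device behind the self-consistency equation of \citet{Efron} and the estimating equations of \citet{James}. If $\mathrm dP=(1+f)\dd\mu$ and $\psi$ is bounded, then \eqref{Q} and Fubini's theorem give
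\begin{equation}\label{key}
\int h(\mu,\psi,\cdot)\dd Q_{P,G}=\int\psi\;\cI_{\mu,G}f\dd\mu .
\end{equation}
So the criterion has mean zero when $P=\mu$, whatever the mechanism. Its ability to detect $P\ne\mu$ is governed by the norm of $\cI_{\mu,G}^{-1}$ on $L^1$, which equals the norm on $L^\infty$.

Two bounds on this inverse are elementary and hold for any coarsening at random with $\sigma_G\ge\sigma$. On $L^2$ its norm is at most $1/\sigma$. On $L^\infty$ a Neumann series gives $1/(2\sigma-1)$, but only if $\sigma>1/2$. See \citet[Section 25.5]{vdV} for the operator, and \citet{vdL} for the role of the supremum norm in the theory of nonparametric maximum likelihood. Related operators are inverted for double censoring by \citet{CY} and \citet{GZ}, and for partly interval-censored data by \citet{Huang}. Those results concern a fixed law and a fixed mechanism. We know of no earlier bound on $L^\infty$ that depends only on $\sigma$ and covers all interval mechanisms when $\sigma\le1/2$.

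On the statistical side, \citet{DR} study bounded-influence $M$-estimators for right-censored data. For complete data, a contamination error of order $\varepsilon$ is attainable in all totally bounded models \citep{Yatracos,CGR}. The $\rho$-estimators of \citet{BBS} come with Hellinger bounds, which in general give only $\sqrt\varepsilon$ in total variation. For missing data, \citet{Ma} obtain minimax rates when data missing completely at random are contaminated. \citet{CN} and \citet{Zou} study density estimation under unknown missing-at-random mechanisms, and the latter also allow perturbations of the mechanism.

\section{Robustness properties}\label{S3}

\subsection{The information operator}

Our main result is the following.

\begin{theorem}\label{T1}
Let $\mu$ be a law on $\cX$, let $G$ be a mechanism, and put $\cI=\cI_{\mu,G}$.
\begin{enumerate}
\item[(a)] If $\sigma_G>0$ $\mu$-almost everywhere, then for every $f\in L^1(\mu)$
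\begin{equation}\label{main}
\int\sigma_G^2\,|f|\dd\mu\le\frac12\int\Big(\sigma_G+\frac1{\sigma_G}\Big)|\cI f|\dd\mu .
\end{equation}
\item[(b)] If $G\in\cG_\sigma$, then $\cI$ is invertible on $L^p(\mu)$ for all $1\le p\le\infty$, and its inverse has norm at most $K(\sigma)$.
\item[(c)] Let $0<\sigma<1$ and $\kappa<K(\sigma)$. There are a finite $\cX$, a law $\mu$ with full support and a mechanism with $\min\sigma_G>\sigma$ for which the norm of $\cI^{-1}$ exceeds $\kappa$ on $L^1(\mu)$ and on $L^\infty(\mu)$.
\end{enumerate}
\end{theorem}

Suppose that a functional has influence function $\psi$ at $\mu$ for complete data. Its efficient influence function in the nonparametric censored model is $I\mapsto\mu(\cI^{-1}\psi\mid I)$; see \citet[Section 25.5]{vdV}. By (b), for $G\in\cG_\sigma$ this function is essentially bounded by $K(\sigma)\|\psi\|_\infty$. Thus every divergence and escort that give a bounded influence function for complete data still give one after censoring.

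The proof reads the equation $\cI f=g$ as Kirchhoff's law in an electrical network whose edges are the possible records. Its first step is the classical maximum principle \citep{DS}; an argument of that kind was used for interval censoring by \citet{GG}. This bounds the oscillation of the potential, whereas we need its total variation. The new step is to show that Gini's mean difference of the interpolated potentials decreases at a rate that controls this variation. It resembles the interaction functional of \citet{Glimm} and the rank-weighted sums that \citet{HT} use for averaging systems.

\subsection{Stability of the lifetime law}

Let $D_\phi(P,\mu)=\int\phi(\mathrm dP/\mathrm d\mu)\dd\mu$, with the usual additional term if $P$ has a singular part \citep{LV}. Censoring two laws by the same mechanism can only decrease their divergence. The next theorem gives inequalities in the opposite direction, and the two mechanisms may differ.

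\begin{theorem}\label{T2}
Let $P$ and $\mu$ be laws on $\cX$, let $G\in\cG_\sigma$, and let $G'$ be any mechanism.
\begin{enumerate}
\item[(a)] $\|P-\mu\|\le K(\sigma)\,\|Q_{P,G}-Q_{\mu,G'}\|$.
\item[(b)] Suppose that $P\ll\mu$. For every convex $\phi:\mathbb R\to[0,\infty)$ with $\phi(1)=0$ and $\phi(1+u)=\phi(1-u)$,
\[
D_\phi\Big(\mu+\frac{P-\mu}{K(\sigma)},\,\mu\Big)\le D_\phi(Q_{P,G},Q_{\mu,G'}).
\]
\item[(c)] Suppose that $P\ll\mu$. There is a Borel function $\psi=\psi[\mu,P,\sigma]$, with values in $[0,1]$, such that
\begin{equation}\label{witness}
\inf_{H\in\cG_\sigma}\int h(\mu,\psi,\cdot)\dd Q_{P,H}\ge\frac{\|P-\mu\|}{K(\sigma)} .
\end{equation}
\end{enumerate}
\end{theorem}

In (c) a single function serves for all mechanisms in $\cG_\sigma$. This is what will free us from estimating the mechanism.

\subsection{Turnbull's estimator and the minimax sensitivity}

Given records $I_1,\dots,I_n$, call a law $\widehat P_n$ \emph{self-consistent} if $\widehat P_n(I_i)>0$ for all $i$ and
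\[
\widehat P_n=\frac1n\sum_{i=1}^n\widehat P_n(\,\cdot\mid I_i).
\]
The nonparametric maximum likelihood estimator of \citet{Turnbull} has this property.

We allow the records to come from any law $Q$ on intervals with $\|Q-Q_{P,G}\|\le\varepsilon$. This includes a fraction $\varepsilon$ of outlying lifetimes that are then censored, as in the simulations of \citet{Cherfi}. It also includes a fraction $\varepsilon$ of arbitrary or informatively censored records.

\begin{theorem}\label{T3}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cX$ have $N$ points and let $G\in\cG_\sigma$. Let the records be i.i.d.\ with law $Q$, where $\|Q-Q_{P,G}\|\le\varepsilon$. Then every self-consistent estimator satisfies
\[
E\|\widehat P_n-P\|\le K(\sigma)\Big(\varepsilon+C\sqrt{N/n}\Big),
\]
where $C$ is a universal constant.
\item[(b)] Let $0<\sigma<1$ and $\kappa<K(\sigma)$. There are a finite $\cX$ and $\varepsilon_0>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$ there are laws $P^\pm$, mechanisms $G^\pm\in\cG_\sigma$ and a law $Q$ such that
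\[
\|Q-Q_{P^\pm,G^\pm}\|=\varepsilon,\qquad\|P^+-P^-\|\ge2\kappa\varepsilon .
\]
Consequently, for every $n$, every estimator $\widetilde P_n$ satisfies
\[
\max_\pm E_Q\|\widetilde P_n-P^\pm\|\ge\kappa\varepsilon .
\]
\end{enumerate}
\end{theorem}

So $K(\sigma)$ is the smallest coefficient of $\varepsilon$ that an estimator can guarantee on all finite grids and at all contamination levels. Part (b) also shows that Theorem \ref{T2}(a) is sharp, even when both mechanisms lie in $\cG_\sigma$.

\section{Adaptive choice of the escort}\label{S4}

We now turn to models, with discrete or continuous lifetimes. To include regression, we give each subject a separate law and a separate mechanism. A parameter $\theta\in\Theta$ specifies $P_\theta=(P_{\theta,1},\dots,P_{\theta,n})$, and the loss is
\[
d(P,P')=\frac1n\sum_{i=1}^n\|P_i-P_i'\| .
\]
We work with a finite set $\Theta_n$ of $M$ candidates, typically a net of $\Theta$, under the following conditions.
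\begin{enumerate}
\item[(R.0)] The records $I_i$ are independent, with laws $Q_i$. There are laws $P=(P_1,\dots,P_n)$, a number $\sigma\in\{1/n,2/n,\dots,1\}$ and mechanisms $G_i\in\cG_\sigma$ such that $n^{-1}\sum_i\|Q_i-Q_{P_i,G_i}\|\le\varepsilon$.
\item[(R.1)] For each $i$, the laws $P_{\theta,i}$, $\theta\in\Theta_n$, are mutually absolutely continuous.
\end{enumerate}
In (R.0), $P$ need not belong to the model, and any $\sigma\ge1/n$ can be rounded down to the required form. Condition (R.1) can always be arranged by mixing each candidate with the average of all candidates, the latter with weight $1/n$. This moves each candidate by at most $1/n$.

Using the functions of Theorem \ref{T2}(c), define
\[
D_n(\theta)=\max_{\alpha\in\Theta_n}\ \max_{1\le j\le n}\ \frac1n\sum_{i=1}^n h\big(P_{\theta,i},\,\psi[P_{\theta,i},P_{\alpha,i},j/n],\,I_i\big).
\]
Let $\widehat\theta_n$ minimize $D_n$ over $\Theta_n$. This is a censored-data version of the minimum distance estimator of \citet{Yatracos}. It uses neither $\varepsilon$, nor $\sigma$, nor the $G_i$. Put
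\[
\delta_n=\sqrt{\frac{\log(2nM)}n},\qquad\eta=\min_{\alpha\in\Theta_n}d(P_\alpha,P).
\]

\begin{theorem}\label{T4}
Under {\rm(R.0)} and {\rm(R.1)}, with probability at least $1-1/n$,
\[
d(P_{\widehat\theta_n},P)\le\eta+2K(\sigma)\,(\eta+\varepsilon+\delta_n).
\]
\end{theorem}

To obtain efficiency, \citet{Cherfi} takes a preliminary likelihood estimate as the escort. We do the same, but keep that estimate only if the dual criterion does not contradict it. We need one more condition.
\begin{enumerate}
\item[(R.2)] $\Theta_n\subset\Theta$, and each $\theta\in\Theta$ has an approximation $[\theta]\in\Theta_n$ with $d(P_\theta,P_{[\theta]})\le\delta_n$.
\end{enumerate}
Let $\check\theta_n$ be any estimator with values in $\Theta$. Set $\widetilde\theta_n=\check\theta_n$ if $D_n([\check\theta_n])\le3\delta_n$, and $\widetilde\theta_n=\widehat\theta_n$ otherwise.

\begin{theorem}\label{T5}
Under {\rm(R.0)--(R.2)}, with probability at least $1-1/n$,
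\[
d(P_{\widetilde\theta_n},P)\le\eta+\delta_n+2K(\sigma)\,(\eta+\varepsilon+2\delta_n).
\]
If in addition $\varepsilon=0$, $P=P_{\theta_0}$ and $d(P_{\check\theta_n},P_{\theta_0})=O_P(n^{-1/2})$, then $\Pr(\widetilde\theta_n=\check\theta_n)\to1$.
\end{theorem}

The censored-data maximum likelihood estimator does not involve the mechanisms, so it can serve as $\check\theta_n$. Whenever it is root-$n$ consistent in $d$ and asymptotically efficient, so is $\widetilde\theta_n$.

\section{Examples}\label{S5}

\subsection{Size of the constant}
The table compares $K(\sigma)$ with the factor for a known mechanism and with the Neumann series bound.
\[
\begin{array}{l|ccccc}
\sigma&0.9&0.8&1/2&1/3&1/4\\\hline
\text{known mechanism, }1/\sigma&1.11&1.25&2&3&4\\
\text{unknown mechanism, }K(\sigma)&1.24&1.60&5&15&34\\
\text{Neumann bound}&1.25&1.67&\text{none}&\text{none}&\text{none}
\end{array}
\]

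\subsection{Parametric regression}
Let $\Theta\subset\mathbb R^p$ be compact. Suppose that the laws of each subject are mutually absolutely continuous, and that $d(P_\theta,P_\alpha)\le C|\theta-\alpha|$. This holds for exponential regression with a log link and bounded covariates. A net of mesh $1/n$ has $\log M=O(p\log n)$ and satisfies (R.2) for large $n$. If $P$ lies in the model, Theorem \ref{T5} bounds the error by a multiple of
\[
K(\sigma)\big(\varepsilon+\sqrt{p\log n/n}\big).
\]
The mechanisms in $\cG_\sigma$ may depend on the covariates in an arbitrary way.

\subsection{Smooth densities}
Let the lifetimes be i.i.d., with a density on $[0,1]$ in a H\"older ball of order $\beta$ and sufficiently large radius. This class has $\rho$-nets with $\log M=O(\rho^{-1/\beta})$. Taking $\rho=n^{-\beta/(2\beta+1)}$ in Theorem \ref{T4}, the risk is at most a multiple of
\[
K(\sigma)\big(n^{-\beta/(2\beta+1)}+\varepsilon\big).
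\]
Both terms are unavoidable even without censoring. The first is the classical minimax rate \citep{YB}, and the second follows from two densities at distance of order $\varepsilon$. For fixed $\sigma$, unknown interval censoring therefore leaves the minimax rate unchanged.

\subsection{Records that are not intervals}
The order structure cannot be dropped from Theorem \ref{T1}. Fix $\sigma<1/2$. Let the sample space be a rooted tree of depth $D$ in which each vertex other than a leaf has $b$ children. Let each edge be a possible two-point record, with weight $w=(1-\sigma)/(b+1)$. Every vertex is then observed exactly with probability at least $\sigma$. For large $b$ we have $\rho:=(\sigma+w)/(bw)<1$.

Give each vertex at depth $j$ a mass proportional to $L^j$, and put $f=(-\rho)^j$ there. As $L\to\infty$, the mean of $f$ over an edge tends to its value at the child. Hence $\cI f$ tends to $(\sigma+w-bw\rho)f=0$ away from the leaves, and to $f$ at the leaves. Thus $\|f\|_\infty=1$ while $\|\cI f\|_\infty\to\rho^D$, and no bound depending only on $\sigma$ is possible.

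\section{Concluding remarks}

For a lifetime censored at random by intervals, a lower bound $\sigma$ on the probability of exact observation is enough to preserve robustness in total variation. The worst-case cost is exactly $K(\sigma)$.

The extremal examples use many examinations and very unequal masses, and the lower bound concerns small $\varepsilon$. Particular schemes, such as right censoring alone, may admit smaller constants. We do not claim that the dependence of the stochastic terms on $\sigma$, or the factor $2$ in Theorem \ref{T4}, is optimal. The functions $\psi[\mu,P,\sigma]$ come from a separation argument, and we have not studied their computation. Nor have we proved a limit theorem for Turnbull integrals with continuous lifetimes, for which Theorem \ref{T1} may be a useful tool.

\appendix
\section{Proofs}

\subsection{A discrete inequality}

\begin{lemma}\label{L1}
Let $z_0<\dots<z_N$ and $m_i=z_i-z_{i-1}$. Let the weights $w_{ab}\ge0$, $0\le a<b\le N$, satisfy
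\begin{equation}\label{cover}
\sum_{a<i\le b}w_{ab}=1,\qquad w_{i-1,i}\ge s_i>0\qquad(1\le i\le N).
\end{equation}
For $f\in\mathbb R^N$ put
\[
f_{ab}=\frac1{z_b-z_a}\sum_{i=a+1}^bm_if_i,\qquad g_i=\sum_{a<i\le b}w_{ab}f_{ab}.
\]
Then $\sum_im_is_i^2|f_i|\le\frac12\sum_im_i(s_i+s_i^{-1})|g_i|$.
\end{lemma}

\begin{proof}
Call the $z_j$ \emph{knots}, call $(z_{i-1},z_i)$ \emph{cell} $i$, and call a pair $c=(a,b)$ a \emph{chord}. The chord covers cell $i$ if $a<i\le b$. We have
\begin{equation}\label{energy}
\sum_im_if_ig_i=\sum_{a<b}w_{ab}(z_b-z_a)f_{ab}^2\ge\sum_im_is_if_i^2 ,
\end{equation}
so the linear map $f\mapsto g$ is invertible. By the triangle inequality, it suffices to treat the case where $g_k=1/m_k$ for one index $k$ and $g_i=0$ for $i\ne k$.

\smallskip
\emph{Step 1: the range of the potential.} Put $\Phi_j=\sum_{i\le j}m_if_i$, so that $f_{ab}=(\Phi_b-\Phi_a)/(z_b-z_a)$. Set $g_0=g_{N+1}=0$ and $w_{ba}=w_{ab}$. For $0\le j\le N$,
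\begin{equation}\label{node}
g_{j+1}-g_j=\sum_{b>j}w_{jb}f_{jb}-\sum_{a<j}w_{aj}f_{aj}
=\sum_{l\ne j}\frac{w_{jl}}{|z_l-z_j|}\,(\Phi_l-\Phi_j).
\end{equation}
The left side is nonnegative unless $j=k$. Since $w_{i-1,i}>0$ for all $i$, a maximum of $\Phi$ at some $j\ne k$ is also attained at the adjacent knots. Hence $\Phi$ is maximal at $k$. In the same way it is minimal at $k-1$. Put $J=\Phi_k-\Phi_{k-1}=m_kf_k$, which is positive because $f\ne0$. By \eqref{energy}, $J/m_k\ge s_kJ^2/m_k$. Therefore
\begin{equation}\label{range}
\Phi_{k-1}\le\Phi_j\le\Phi_k\quad\text{for all }j,\qquad 0<J\le1/s_k .
\end{equation}

\smallskip
\emph{Step 2: a sign property.} For a chord $c=(a,b)$, let $\ell_c$ be the affine function with $\ell_c(z_a)=\Phi_a$ and $\ell_c(z_b)=\Phi_b$. Its slope is $f_c$. For $z$ in cell $i$ and $t\in\mathbb R$, put
\[
V(z,t)=\sum_{c\text{ covers }i}w_cf_c\sgn(\ell_c(z)-t),\qquad\text{where }\sgn0=0 .
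\]
We claim that
\begin{equation}\label{sign}
V(z,t)\le0\qquad\text{for all }t,\text{ if }i>k .
\end{equation}
Let $e_j=\sgn(\Phi_j-t)$. The left side of \eqref{node} vanishes for $j\ge i$. Multiplying \eqref{node} by $-e_j$ and summing over $j\ge i$ gives
\[
\sum_{a<i\le b}w_{ab}f_{ab}\,e_b+\sum_{i\le a<b}w_{ab}f_{ab}\,(e_b-e_a)=0 .
\]
For every chord, the function $y\mapsto f_c\sgn(\ell_c(y)-t)$ is nondecreasing. So each term of the second sum is nonnegative, and the first sum is at least $V(z,t)$. This proves \eqref{sign}.

\smallskip
\emph{Step 3: Gini's mean difference.} For $z$ in cell $i$, define
\[
\nu_z=\sum_{c\text{ covers }i}w_c\,\delta_{\ell_c(z)},\qquad
\Gamma(z)=\iint|v-v'|\,\nu_z(\mathrm dv)\,\nu_z(\mathrm dv').
\]
By \eqref{cover}, $\nu_z$ is a probability measure. Also by \eqref{cover}, the chords ending at an interior knot $z_j$ have the same total weight as the chords starting there. All of them take the value $\Phi_j$ at $z_j$. Hence $\nu_z$ extends to a weakly continuous family on $[z_0,z_N]$, and $\Gamma$ is continuous, nonnegative and piecewise affine.

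Let $z$ lie in a cell $i>k$. After excluding finitely many $z$, we may assume that $\ell_c(z)=\ell_{c'}(z)$ implies $f_c=f_{c'}$. Summing over the chords that cover $i$, we get
\begin{equation}\label{derivative}
\Gamma'(z)=\sum_{c,c'}w_cw_{c'}(f_c-f_{c'})\sgn\big(\ell_c(z)-\ell_{c'}(z)\big)
=2\sum_cw_c\,V(z,\ell_c(z)).
\end{equation}
Every term of the last sum is nonpositive, by \eqref{sign}. Consider the term $c=(i-1,i)$, and put $t=\ell_c(z)$ and $\omega=\nu_z(\{t\})\ge s_i$. All chords with value $t$ at $z$ have slope $f_i$. The one-sided limits of $V(z,\cdot)$ at $t$ are therefore $V(z,t)\pm\omega f_i$. Both are nonpositive, so $V(z,t)\le-s_i|f_i|$. Since $w_c\ge s_i$, \eqref{derivative} gives
\[
\Gamma'(z)\le-2s_i^2|f_i| .
\]
Integrating over $[z_k,z_N]$ yields $\sum_{i>k}m_is_i^2|f_i|\le\Gamma(z_k)/2$. The same argument, with the order of the cells reversed, yields $\sum_{i<k}m_is_i^2|f_i|\le\Gamma(z_{k-1})/2$.

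\smallskip
\emph{Step 4: the cell $k$.} Let $F_-$ and $F_+$ be the distribution functions of $\nu_{z_{k-1}}$ and $\nu_{z_k}$. By \eqref{range}, both measures are carried by $[\Phi_{k-1},\Phi_k]$, and the integrals below are over this interval of length $J$. On cell $k$ the mean of $\nu_z$ has derivative $g_k=1/m_k$. Hence $\int(F_--F_+)=1$. The mean difference of a distribution function $F$ is $2\int F(1-F)$. Using the Cauchy--Schwarz inequality in the last step,
\begin{align*}
\Gamma(z_{k-1})+\Gamma(z_k)&=\int\big[1-2(F_--\tfrac12)^2-2(F_+-\tfrac12)^2\big]\\
&\le\int\big[1-(F_--F_+)^2\big]\le J-\frac1J .
\end{align*}
Adding the contribution of cell $k$, we obtain
\[
\sum_im_is_i^2|f_i|\le s_k^2J+\frac12\Big(J-\frac1J\Big).
\]
The right side increases with $J$. At $J=1/s_k$ it equals $(s_k+s_k^{-1})/2$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{T1}(a) and (b)}

Suppose first that $\inf\sigma_G>0$. Choose successively finer finite partitions $\mathcal P_k$ of $\cX$ into intervals, such that the cells containing any given point shrink to that point and each atom of $\mu$ is eventually a cell. For a proper interval $I$, let $I^k$ be the union of the cells of $\mathcal P_k$ contained in $I$. The sets $I^k$ are intervals or empty. They increase with $k$, and $\mu(I\setminus I^k)\to0$. Put
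\begin{align*}
\sigma_k(x)&=1-G\{I:x\in I^k\}\ge\sigma_G(x),\\
\cI_kf(x)&=\sigma_k(x)f(x)+\int_{\{I:\,x\in I^k\}}\mu(f\mid I^k)\,G(\mathrm dI).
\end{align*}
Let $f$ be constant on the cells of some $\mathcal P_{k_0}$, and let $k\ge k_0$. Discard the cells of $\mathcal P_k$ of mass zero, and let $m_i$ be the masses of the others. Give each block of consecutive cells the $G$-measure of the set of $I$ for which $I^k$ reduces to that block. Give each single cell the additional weight $\sigma_k$. Then \eqref{cover} holds with $s_i$ the value of $\sigma_k$ on cell $i$. Lemma \ref{L1} gives \eqref{main} with $\sigma_k$ and $\cI_k$ in place of $\sigma_G$ and $\cI$.

By Fubini's theorem, for $\mu$-almost every $x$, $G$-almost every $I$ containing $x$ satisfies $\mu(I)>0$ and $x\in\bigcup_kI^k$. Since $G\{I:x\in I\}\le1$, dominated convergence shows that $\sigma_k\to\sigma_G$ and $\cI_kf\to\cI f$, boundedly and almost everywhere. This proves \eqref{main} for our step function $f$. Such functions are dense in $L^1(\mu)$, and both sides of \eqref{main} are continuous on $L^1(\mu)$. So \eqref{main} holds for every $f\in L^1(\mu)$.

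In the general case, apply this result to the mechanism $(1-t)G$, with $0<t<1$. Its probability of exact observation is $\sigma^t=t+(1-t)\sigma_G\ge\sigma_G$, and its operator is $f\mapsto tf+(1-t)\cI f$. On $(0,1]$ the function $(s+s^{-1})/2$ is decreasing and at most $1/s$. Hence
\[
\int\sigma_G^2|f|\dd\mu\le\int\frac t{\sigma^t}|f|\dd\mu+\frac12\int\Big(\sigma_G+\frac1{\sigma_G}\Big)|\cI f|\dd\mu .
\]
We have $t/\sigma^t\le1$, and $t/\sigma^t\to0$ almost everywhere as $t\to0$. This proves (a).

If $G\in\cG_\sigma$, then (a) gives $\|f\|_1\le K(\sigma)\|\cI f\|_1$. So $\cI$ is injective on $L^1$ and has closed range. It is invertible on $L^2$, being symmetric and bounded below by $\sigma$, so its range is also dense in $L^1$. This proves (b) for $p=1$. The case $p=\infty$ follows by duality, and the other cases by the Riesz--Thorin theorem. \qed

\subsection{Proof of Theorem \ref{T1}(c)}

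\emph{Construction.} Fix integers $k,r\ge1$ and $T\ge3$, and put $q=k+2r$. Take knots indexed by $\pm1,\dots,\pm T$, at positions $z_{\pm j}=\pm L^{j-1}$, where $L$ is large. The points of $\cX$ are the cells between consecutive knots, and $\mu$ is proportional to their lengths. Normalizing $\mu$ does not change operator norms, so we use the lengths as masses.

We define $q$ examination schedules, each a set of knots containing $\pm T$. One schedule is chosen uniformly and independently of $X$. The record is the block of cells, between two consecutive knots of that schedule, which contains $X$.

Of the $q$ schedules, $k$ contain both knots $-1$ and $1$, another $r$ contain $-1$ but not $1$, and the last $r$ contain $1$ but not $-1$. To define the right half, number the schedules from $1$ to $q$ so that those omitting knot $1$ come first. Let $W_2=\{r,\dots,r+k\}$. Obtain $W_{j+1}$ by shifting $W_j$ by one place, in such a way that this window sweeps back and forth between $\{1,\dots,k+1\}$ and $\{q-k,\dots,q\}$. For $2\le j<T$, a schedule contains knot $j$ if and only if its number lies in $W_j$. The left half is the mirror image, built from a numbering in which the schedules omitting knot $-1$ come first.

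Any two consecutive knots belong together to at least $k$ schedules. Hence $\sigma_G\ge k/q$.

\smallskip
\emph{The limit $L\to\infty$.} Let $g=1/2$ on the central cell, which has length $2$, and $g=0$ elsewhere. Then $\|g\|_1=1$. Let $f=\cI^{-1}g$, and define $\Phi$ and $J=\Phi_1-\Phi_{-1}$ as in Lemma \ref{L1}. By \eqref{range}, $J\le q/k$, and $u_j=(\Phi_j-\Phi_{-1})/J$ lies in $[0,1]$.

At knot $1$, the central chord has weight $k/q$ and length $2$. Every other chord at that knot has length at least $L-1$. So \eqref{node} gives $J\to q/k$ as $L\to\infty$.

At a knot $j$ with $2\le j<T$, the chords of positive weight arriving from the left have length $z_j(1+O(1/L))$. Those leaving to the right have length at least $(L-1)z_j$. By \eqref{node}, $u_j$ is therefore, up to $O(1/L)$, the average of $u$ over the preceding knots of the $k+1$ schedules in $W_j$.

By induction, $u_j$ tends to a limit $v_j$, described as follows. Start from $v_1=1$ and the vector $x\in[0,1]^q$ with $r$ zeros followed by $q-r$ ones. At step $j=2,3,\dots$, replace the coordinates of $x$ in $W_j$ by their mean. That mean is $v_j$.

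\smallskip
\emph{The variation of the limit.} The coordinates of $x$ remain in nondecreasing order. Hence
\[
S=\sum_{i=1}^q\Big(i-\frac{q+1}2\Big)x_i
\]
remains nonnegative. Its initial value is $r(q-r)/2$. Just before step $j$, $k$ coordinates in $W_j$ equal $v_{j-1}$. The remaining one lies at an end of the window and has some value $y_j$. Thus $|v_j-v_{j-1}|=|y_j-v_{j-1}|/(k+1)$, and the step decreases $S$ by
\[
\frac k2\,|y_j-v_{j-1}|=\frac{k(k+1)}2\,|v_j-v_{j-1}| .
\]
Let the steps continue indefinitely. These decrements are summable, so the change of $x$ in one step tends to zero. A sweep has bounded length, and any two adjacent coordinates are equal at some time in each sweep. It follows that all gaps $x_{i+1}-x_i$ tend to zero, and so does $S$. Therefore
\[
\sum_{j\ge2}|v_j-v_{j-1}|=\frac{r(q-r)}{k(k+1)}=\frac{q^2-k^2}{4k(k+1)} .
\]
The left half contributes the same amount.

Now $\|f\|_1$ is the total variation of $\Phi$. Choosing $T$ large and then $L$ large, we can make $\|f\|_1/\|g\|_1$ exceed any number smaller than
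\[
\frac qk\Big(1+\frac{q^2-k^2}{2k(k+1)}\Big).
\]
Let $k,r\to\infty$ with $k/q>\sigma$ and $k/q\to\sigma$. This expression then tends to $\sigma^{-1}\{1+(1-\sigma^2)/(2\sigma^2)\}=K(\sigma)$. Finally, the norms on $L^1$ and $L^\infty$ are equal because $\cI$ is symmetric. \qed

\subsection{Proof of Theorem \ref{T2}}

Write $K=K(\sigma)$, and $f=\mathrm dP/\mathrm d\mu-1$ when $P\ll\mu$.

(c) If $P=\mu$, take $\psi=0$. Otherwise consider the set $\{\cI_{\mu,H}f:H\in\cG_\sigma\}$ in $L^1(\mu)$. It is convex, because \eqref{I} is affine in the mechanism. By Theorem \ref{T1}(b), it does not meet the open ball of radius $\|f\|_1/K$ about zero. The Hahn--Banach theorem gives a Borel function $u$ with $|u|\le1$ such that $\int u\,\cI_{\mu,H}f\dd\mu\ge\|f\|_1/K$ for all $H\in\cG_\sigma$. Put $\psi=(1+u)/2$. Since $\int\cI_{\mu,H}f\dd\mu=0$ and $\|f\|_1=2\|P-\mu\|$, \eqref{witness} follows from \eqref{key}.

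(a) Suppose that $P\ll\mu$, and take $\psi$ from (c). The function $h(\mu,\psi,\cdot)$ has values in an interval of length one. Its mean is zero under $Q_{\mu,G'}$, and at least $\|P-\mu\|/K$ under $Q_{P,G}$. This gives (a). In general, apply this to $\mu_t=(1-t)\mu+tP$ and let $t\to0$, using $\|Q_{\mu_t,G'}-Q_{\mu,G'}\|\le t$.

(b) Put $g=\cI_{\mu,G}f$. By \eqref{key}, the Markov kernel $I\mapsto\mu(\cdot\mid I)$ sends $Q_{P,G}$ to $(1+g)\mu$, and sends $Q_{\mu,G'}$ to $\mu$. A Markov kernel cannot increase a $\phi$-divergence \citep{LV}, so
\[
\int\phi(1+g)\dd\mu\le D_\phi(Q_{P,G},Q_{\mu,G'}).
\]
The operator $K^{-1}\cI_{\mu,G}^{-1}$ sends $g$ to $f/K$ and is a contraction of both $L^1$ and $L^\infty$. Split $g$ into its truncation at $\pm\lambda$ and a remainder. This gives
\[
\int(|f|/K-\lambda)_+\dd\mu\le\int(|g|-\lambda)_+\dd\mu\qquad(\lambda\ge0).
\]
The even convex function $u\mapsto\phi(1+u)$ is an integral of the functions $(|u|-\lambda)_+$ with respect to a positive measure on $[0,\infty)$. Hence $\int\phi(1+f/K)\dd\mu\le\int\phi(1+g)\dd\mu$. \qed

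\subsection{Proof of Theorem \ref{T3}}

(a) Let $Q_n$ be the empirical law of the records. Let $Z=\sup_A|Q_n(A)-Q(A)|$, where $A$ ranges over the sets $\{I:\sum_{x\in I}a_x>0\}$ with $a\in\mathbb R^N$. These are homogeneous half-spaces in the indicator vector of $I$, so they form a class of Vapnik--Chervonenkis dimension at most $N$. For such a class $EZ\le C\sqrt{N/n}$, with $C$ universal \citep[Chapters 3 and 4]{DL}.

Let $\mu$ have full support and let $0\le\psi\le1$. For each $s$, the set $\{I:\mu(\psi\mid I)>s\}$ belongs to this class, with $a_x=(\psi(x)-s)\mu(\{x\})$. Integrating over $s\in[0,1]$ gives $|\int h(\mu,\psi,\cdot)\dd(Q_n-Q)|\le Z$. By Theorem \ref{T2}(c), simultaneously for all such $\mu$,
\[
\frac{\|P-\mu\|}{K(\sigma)}\le\varepsilon+Z+\Big\|\frac1n\sum_{i=1}^n\mu(\cdot\mid I_i)-\mu\Big\| .
\]
Let $\mu\to\widehat P_n$. The last term tends to zero by self-consistency, since $\widehat P_n(I_i)>0$ for all $i$. Taking expectations proves (a).

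(b) Place two copies of the example of Theorem \ref{T1}(c) one after the other. Give each mass $1/2$, and let no record meet both. Use a nearly extremal function on the first copy and its negative on the second. We obtain $\mu$, $G$, $f$ and $g=\cI_{\mu,G}f$ with
\[
\min\sigma_G>\sigma,\qquad\int f\dd\mu=0,\qquad\|f\|_1>\kappa\|g\|_1,\qquad g\ne0 .
\]
For $t>0$ put $P^\pm=(1\pm tf)\mu$, and $G^\pm(\{I\})=\big(1\mp t\mu(f\mid I)\big)G(\{I\})$ for proper $I$. Then
\[
\sigma_{G^\pm}=\sigma_G\pm t(g-\sigma_Gf).
\]
So, for all small $t$, the $P^\pm$ are probability laws and $G^\pm\in\cG_\sigma$.

A proper interval $I$ has the same probability $\mu(I)G(\{I\})\big(1-t^2\mu(f\mid I)^2\big)$ under both laws $Q_{P^\pm,G^\pm}$. The probabilities of an exact record $\{x\}$ differ by $2tg(x)\mu(\{x\})$. Therefore
\[
\|Q_{P^+,G^+}-Q_{P^-,G^-}\|=t\|g\|_1,\qquad\|P^+-P^-\|=t\|f\|_1 .
\]
Take $t=2\varepsilon/\|g\|_1$, and let $Q$ be the average of the two laws $Q_{P^\pm,G^\pm}$. The bound for estimators follows from the triangle inequality. \qed

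\subsection{Proof of Theorem \ref{T4}}

At most $nM^2$ averages enter the definition of $D_n$. Each is an average of independent terms with values in intervals of length one. By Hoeffding's inequality, all of them are within $\delta_n$ of their means, except on an event of probability at most $2nM^2e^{-2n\delta_n^2}\le1/n$. We work outside that event.

Fix $\theta\in\Theta_n$. If the records had laws $Q_{P_{\theta,i},G_i}$, all averages in $D_n(\theta)$ would have mean zero, by \eqref{key}. Passing to the laws $Q_i$ changes each mean by at most $d(P_\theta,P)+\varepsilon$. Hence
\begin{equation}\label{upper}
D_n(\theta)\le d(P_\theta,P)+\varepsilon+\delta_n .
\end{equation}
Next choose $\alpha\in\Theta_n$ with $d(P_\alpha,P)=\eta$, and take $j=n\sigma$. If the records had laws $Q_{P_{\alpha,i},G_i}$, the corresponding average would have mean at least $d(P_\theta,P_\alpha)/K(\sigma)$, by \eqref{witness}. Passing to the laws $Q_i$ costs at most $\eta+\varepsilon$. Hence
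\begin{equation}\label{lower}
d(P_\theta,P)\le\eta+K(\sigma)\big(D_n(\theta)+\eta+\varepsilon+\delta_n\big).
\end{equation}
By \eqref{upper}, $D_n(\widehat\theta_n)\le D_n(\alpha)\le\eta+\varepsilon+\delta_n$. Inserting this in \eqref{lower} proves the theorem. \qed

\subsection{Proof of Theorem \ref{T5}}

With probability at least $1-1/n$, \eqref{upper} and \eqref{lower} hold for all $\theta\in\Theta_n$. If $D_n([\check\theta_n])\le3\delta_n$, then \eqref{lower} and (R.2) give
\[
d(P_{\check\theta_n},P)\le\delta_n+\eta+K(\sigma)(\eta+\varepsilon+4\delta_n).
\]
Otherwise $\widetilde\theta_n=\widehat\theta_n$, and the bound of Theorem \ref{T4} holds on the same event. The first assertion follows in both cases.

Under the additional assumptions, \eqref{upper} gives
\[
D_n([\check\theta_n])\le2\delta_n+d(P_{\check\theta_n},P_{\theta_0}).
\]
Since $\sqrt n\,\delta_n\to\infty$, the right side is at most $3\delta_n$ with probability tending to one. \qed

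\end{document}
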